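# A Nearly Instance-Optimal Dichotomic Search Algorithm for Multi-Objective Mixed Integer Linear Programmes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dichotomic search computes the nondominated extreme points of a programme with $p$ objectives. It solves one weighted sum problem for each of the $N$ points and one for each of the $F$ facets that they generate. We give a selection rule and a stopping rule that use the integrality of the objectives. If the points lie in $\{0,\dots,M\}^p$, the resulting exact algorithm solves at most $N+F$ problems, and at most $2+p^2\ln(M+1)$ times as many as any exact weighted sum method solves on the same instance. This holds for arbitrary $p$. For fixed $p$, incremental polynomial time is preserved, and a randomized variant lowers the factor to $O(\log M/\log\log M)$. On explicit instances the number of problems falls from $\Theta(N^{\lfloor p/2\rfloor})$ to $O(N\log N)$ for fixed $p\ge4$, and from exponential to polynomial for growing $p$. The deterministic algorithm extends to mixed integer programmes.

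## 1 Introduction

Nondominated extreme points provide the first phase of two phase methods and the bound sets of multi-objective branch and bound. They are computed by solving weighted sum problems. Each of these is an integer programme, so their number is a standard measure of effort.

Przybylski, Klamroth and Lacour (2019) extended the dichotomic scheme of Cohon (1978) and Aneja and Nair (1979) to any number of objectives. For a fixed number of objectives their method runs in *incremental polynomial time* if the lexicographic problem is polynomially solvable. This means that the time from the $k$-th output to the next output, or to termination, is polynomial in $k$ and the input size. We keep this guarantee and add a second one: on every instance, the number of weighted sum problems is close to the smallest possible.

Until Section 5.4 we consider a programme with integer data and $p\ge2$ objectives,
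$$\min\{Cx: x\in X\},\qquad X=\{x\in\mathbb Z^n: Ax=b,\ x\ge0\}\neq\emptyset, \tag{MOIP}$$
whose ideal point exists. Let
$$Y=\{Cx:x\in X\},\qquad P=\operatorname{conv}Y+\mathbb R^p_+ .$$
The *nondominated extreme points* are the vertices of $P$. We write $Y_{SN1}$ for their set, $N$ for their number, and $F$ for the number of facets of $P$. The weighted sum problem (MOIP$_\lambda$) minimizes $\lambda^TCx$ over $X$.

After a translation, we assume that an integer $M\ge1$ is known with
$$Y_{SN1}\subseteq B:=\{0,\dots,M\}^p. \tag{1}$$
Every vertex of $P$ is the image of a vertex of $\operatorname{conv}X$. A translation and a value $M$ of polynomial encoding length can therefore be derived from the input (Schrijver, 1986, Chapter 17).

For an inequality $f$ of the form $\lambda^Ty\ge\beta$, let $f^-=\{y:\lambda^Ty<\beta\}$. We call $f$ *valid* if it holds on $P$. A family of inequalities *covers* a set if each point of the set violates one of them.

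**Definition 1.** The number $\rho$ is the smallest size of a family of valid inequalities that covers $B\setminus P$.

This is the relaxation complexity of Kaibel and Weltge (2015), taken relative to the box $B$. Clearly $\rho\le F$. Our results are as follows.

1. Every exact weighted sum method solves at least $\max\{N,\rho\}$ problems on every instance (Proposition 1).
2. A deterministic dichotomic search solves at most
$$N+\min\{F,\ 1+p^2\rho\ln(M+1)\}$$
problems, for any $p$ (Proposition 3).
3. For fixed $p$, a randomized variant is within a factor $O(\log M/\log\log M)$ of the lower bound in expectation. It is within a constant factor when $N$ and $\rho$ are sufficiently far apart (Proposition 4).
4. For fixed $p$, both algorithms run in incremental polynomial time if the weighted sum problems are polynomially solvable (Proposition 5).
5. There are instances with $\rho\le N$ on which $F$ has the largest possible order, $N^{\lfloor p/2\rfloor}$ (Proposition 7).

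Section 2 recalls the dichotomic scheme. Sections 3 and 4 review exact and approximate methods. Section 5 presents and analyses the new algorithms, and Section 6 compares them with the existing scheme on explicit instances.

## 2 The dichotomic scheme and the difficulty of stopping early

### 2.1 The scheme with $p$ objectives

A standard perturbation makes every weighted sum problem return an extreme point.

**Lemma 1.** *Let $\lambda\in\mathbb Z^p_+$ and $\hat\lambda_k=(M+1)^p\lambda_k+(M+1)^{p-k}$ for $k=1,\dots,p$. The image of any optimal solution of* (MOIP$_{\hat\lambda}$) *is a vertex of $P$ that minimizes $\lambda^Ty$ over $P$.*

*Proof.* On $B$, the sum $\sum_k(M+1)^{p-k}y_k$ takes distinct values in $\{0,\dots,(M+1)^p-1\}$. Hence $\hat\lambda^Ty$ orders $B$ lexicographically by $(\lambda^Ty,y_1,\dots,y_p)$. By (1), exactly one vertex of $P$ is optimal for $\hat\lambda$, and it is optimal for $\lambda$. Since $\hat\lambda>0$, the optimal face is bounded, so it consists of this vertex. ∎

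The scheme maintains a set $S\subseteq Y_{SN1}$, initialized by Lemma 1 with $\lambda=0$, and the polyhedron $P_S=\operatorname{conv}S+\mathbb R^p_+$. We identify each facet of $P_S$ with its inequality $\lambda^Ty\ge\beta$, written with coprime integer coefficients. Then $\lambda\ge0$.

To *explore* this facet, we solve (MOIP$_{\hat\lambda}$) and obtain a vertex $y$. There are two cases.

- (i) If $\lambda^Ty<\beta$, then $y$ is new. It is output with its solution and added to $S$.
- (ii) If $\lambda^Ty=\beta$, then the inequality is valid. We say that it is *confirmed*.

A facet of $P_S$ whose inequality holds on a larger polyhedron is also a facet of that polyhedron. Confirmed facets are thus facets of $P$ and of all later polyhedra $P_S$. They are never explored again. A run that finds all extreme points with $c$ confirmations therefore solves
$$N+c\le N+F \tag{2}$$
problems. The *plain scheme* continues until all facets are confirmed, and solves exactly $N+F$ problems.

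### 2.2 Difficulty in stopping early

A confirmation serves only to exclude further points. With integer objectives, it may exclude nothing new.

**Example 1.** Let $Y=\{(0,2),(1,1),(3,0)\}$ and $M=3$. The bounded facets of $P$ are $y_1+y_2\ge2$ and $y_1+2y_2\ge3$. All four points of
$$B\setminus P=\{(0,0),(1,0),(2,0),(0,1)\}$$
violate the second inequality, so $\rho=1$. Once the three extreme points are known and this inequality is confirmed, the search can stop. Confirming the first inequality instead leaves $(2,0)$ possible.

The order of exploration thus matters. However, a good family of facets depends on the unknown polyhedron $P$. A family chosen for $P_S$ may lose members whenever a point is found, and earlier confirmations may become redundant.

## 3 Exact methods for the multi-objective case

### 3.1 The method by Bökler and Mutzel (2015)

After the first general methods of Przybylski, Gandibleux and Ehrgott (2010) and Özpeynirci and Köksalan (2010), Bökler and Mutzel proved incremental polynomial time for fixed $p$. Their method tests every vertex of a dual polyhedron, which amounts to confirming every facet of $P$. The same principle appears in the polytope probing of Dobkin, Edelsbrunner and Yap (1990) and in the inner approximation of Csirmaz (2021). The outer approximation of Bökler, Parragh, Sinnl and Tricoire (2024) also computes all facets.

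### 3.2 The method by Przybylski, Klamroth and Lacour (2019)

This method works with convex hulls in the objective space. It is initialized either with dummy points or by solving the subproblems with $p-1$ objectives. Both versions stop when every nondominated facet of the current hull has been explored. The authors show that the second version is dual to the method of Section 3.1.

### 3.3 Uses of integrality

Brysiewicz (2020) reconstructs an integral polytope from a vertex oracle by following the lattice points of an inner and an outer polytope. Our stopping rule rests on the same idea. Kaibel and Weltge (2015) show that restricting a relaxation to facet inequalities costs at most a factor equal to the dimension. Chestnut, Hildebrand and Zenklusen (2018) use Doignon's theorem to bound irredundant descriptions in terms of the relaxation complexity. Lemmas 2 and 3 adapt these two arguments to a polyhedron that is only partly known.

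## 4 Approximation algorithms

Several methods save solver calls by giving up completeness. Roijers, Whiteson and Oliehoek (2015) order the weights by an optimistic bound on the possible improvement and may stop at a tolerance. Daskalakis, Diakonikolas and Yannakakis (2016) analyse bi-objective approximation against the optimum of each instance. Shaji, Sobhanan and Charkhgard (2026) observe, for two and three objectives, that reordering alone cannot shorten a complete search. They learn an order and a stopping rule that may miss points.

Our selection rule is also optimistic, but the search remains exact. Its analysis adapts the greedy set cover argument of Johnson (1974) and Lovász (1975). Set cover with unknown sets has been studied, under different queries, by Sen and Muralidhara (2012).

## 5 A new exact method

### 5.1 Further analysis

We first specify the methods with which we compete.

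**Definition 2.** A *weighted sum method* knows $p$ and $M$. It accesses the instance only by submitting nonzero weights $\lambda\ge0$, and receives an optimal solution with its image for each. It must return $Y_{SN1}$ and one received solution for each of these points. It may be randomized. It is *exact* if it never errs on any nonempty outcome set $Y\subseteq\mathbb Z^p_+$ satisfying (1), however the solver breaks ties.

Every finite set of this kind is the outcome set of a programme that selects one item from a list. Definition 2 places no limit on computing time, and the weights need not be facet normals.

Let $\rho^*$ be the smallest positive number such that, for every $W\subseteq B\setminus P$, some valid inequality is violated by at least $|W|/\rho^*$ points of $W$. Put $\rho^*=0$ if $B\subseteq P$. Averaging over a smallest cover gives $\rho^*\le\rho$.

**Proposition 1.** *On every instance:*

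1. *an exact weighted sum method solves at least $\max\{N,\rho\}$ problems;*
2. *a weighted sum method whose error probability is always at most $1/3$ solves at least $\frac13\max\{N,\rho^*\}$ problems in expectation.*

*Proof.* A correct run receives at least $N$ solutions. This gives the bounds in terms of $N$.

A call with weight $\lambda$ and optimal value $\beta$ yields the valid inequality $\lambda^Ty\ge\beta$. Let $q\in B\setminus P$. The outcome set $Y\cup\{q\}$ satisfies (1) and has $q$ as a nondominated extreme point. A solver for $Y\cup\{q\}$ may give the same answer as the solver for $Y$ whenever $q$ satisfies the resulting inequality. With the same random choices, the two runs coincide unless the run on $Y$ yields an inequality violated by $q$.

An exact method must distinguish the two sets. Its inequalities therefore cover $B\setminus P$, which proves (1).

Under the hypothesis of (2), the output $Y_{SN1}$ has probability at least $2/3$ on $Y$ and at most $1/3$ on $Y\cup\{q\}$. So each $q\in B\setminus P$ is covered with probability at least $1/3$. If $\rho^*>0$, choose a nonempty set $W$ for which its definition is tight. Each call covers at most $|W|/\rho^*$ points of $W$, while at least $|W|/3$ points are covered in expectation. ∎

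During a dichotomic search, let $Q$ be the polyhedron defined by the confirmed facets. Then $P_S\subseteq P\subseteq Q$.

**Definition 3.** The set of *undecided points* is $U=(B\cap Q)\setminus P_S$. The *score* of a facet $f$ of $P_S$ is $|U\cap f^-|$.

The set $U$ can only shrink, and confirmed facets have score zero.

**Lemma 2.** *If an inequality $h$ holds on $P_S$, then some facet of $P_S$ has score at least $|U\cap h^-|/p$.*

*Proof.* Write $h$ as $\lambda^Ty\ge\beta$. A basic optimal solution of the dual of $\min\{\lambda^Ty:y\in P_S\}$ gives at most $p$ facets $(\lambda^i)^Ty\ge\beta_i$ and multipliers $\mu_i\ge0$ with
$$\sum_i\mu_i\lambda^i=\lambda,\qquad \sum_i\mu_i\beta_i\ge\beta .$$
Every point of $h^-$ violates one of these facets. ∎

The next lemma uses the theorem of Doignon (1973): if finitely many convex subsets of $\mathbb R^p$ have no common integer point, then some subfamily of at most $2^p$ of them has none.

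**Lemma 3.** *Let $\mathcal C$ be an inclusion-minimal family of facets of $P_S$ that covers $U$. At most $2^p\rho$ members of $\mathcal C$ are valid.*

*Proof.* Let $h_1,\dots,h_\rho$ be valid inequalities covering $B\setminus P$. Fix $i$, and consider the convex set $[0,M]^p\cap Q\cap h_i^-$ together with the closed halfspaces defined by the members of $\mathcal C$. A common integer point would be an uncovered point of $U$, so there is none. By Doignon's theorem, at most $2^p$ members of $\mathcal C$ suffice to cover $U\cap h_i^-$.

Taking the union over $i$ gives a subfamily $\mathcal C'$ of size at most $2^p\rho$ that covers $U\setminus P$. By minimality, each $f\in\mathcal C$ is the only member violated by some point of $U$. If $f$ is valid, this point lies outside $P$, and so $f\in\mathcal C'$. ∎

### 5.2 Algorithms

The first algorithm changes only the order of exploration and the stopping rule of the plain scheme.

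> **Algorithm 1** `Greedy_Dichotomy`
>
> 1. Initialize $S$ with one nondominated extreme point.
> 2. While $U\ne\emptyset$, explore a facet of $P_S$ of maximum score.

On Example 1 it finds $(0,2)$, $(3,0)$ and $(1,1)$ in this order, confirms $y_1+2y_2\ge3$, and stops.

The second algorithm also uses a minimal cover of $U$. If many members of the cover are not valid, a random member is likely to produce a new point. Otherwise the cover is small by Lemma 3, and exploring all of it leaves few undecided points. The algorithm does not need to know which case holds.

> **Algorithm 2** `Sweep_Dichotomy`
>
> 1. Initialize $S$ with one nondominated extreme point.
> 2. While $U\ne\emptyset$, perform the following iteration.
>    - (a) Compute an inclusion-minimal family $\mathcal C$ of facets of $P_S$ that covers $U$.
>    - (b) With probability $1/|\mathcal C|$, perform a *sweep*: explore the members of $\mathcal C$ in turn, skipping those violated by a point found in the meantime. Otherwise explore one uniformly random member of $\mathcal C$.
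>    - (c) If $U\ne\emptyset$, explore a facet of $P_S$ of maximum score.

**Proposition 2.** *Both algorithms output each nondominated extreme point exactly once, output no other point, and solve at most $N+F$ weighted sum problems.*

*Proof.* The facets of $P_S$ cover $U$. If $U\neq\emptyset$, a facet of maximum score therefore has positive score, and so does every member of a minimal cover when that cover is computed. A member that is not skipped in a sweep is still a facet. Hence only unconfirmed facets of the current $P_S$ are explored, and both algorithms stop within the bound (2).

By Lemma 1, every output is a new vertex of $P$. A vertex of $P$ that is not in $S$ lies in $B\cap Q$ and outside $P_S$, so it belongs to $U$. Thus $U=\emptyset$ implies $S=Y_{SN1}$. ∎

### 5.3 Complexity of the algorithms

We now prove the main result. The score counts all undecided points, but progress is measured only on those that lie outside $P$. This measure is unaffected by the discovery of new points.

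**Proposition 3.** *For every $p\ge2$, Algorithm 1 solves at most*
$$N+\min\{F,\ 1+p^2\rho^*\ln(M+1)\}$$
*weighted sum problems. In particular, it solves at most $2+p^2\ln(M+1)$ times as many as any exact weighted sum method on the same instance.*

*Proof.* Let
$$W=U\setminus P=(B\cap Q)\setminus P .$$
This set changes only when a facet is confirmed.

Suppose that the facet $f$ is selected and confirmed. Since $f$ is valid, the nonempty set $U\cap f^-$ is contained in $W$. In particular $W\ne\emptyset$ and $\rho^*\ge1$.

Some valid inequality $h$ is violated by at least $|W|/\rho^*$ points of $W$. As $P_S\subseteq P$, it holds on $P_S$. By Lemma 2, some facet of $P_S$ has score at least $|W|/(p\rho^*)$. The score of $f$ is at least as large. The confirmation therefore multiplies $|W|$ by at most $1-1/(p\rho^*)$.

If there are $c\ge1$ confirmations, then just before the last one
$$1\le|W|\le|B|\exp\Big(-\frac{c-1}{p\rho^*}\Big).$$
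Hence
$$c\le1+p\rho^*\ln|B|. \tag{3}$$
The first claim follows from (2) and $|B|=(M+1)^p$. The second follows from $N\ge1$, $\rho^*\le\rho$ and Proposition 1(1). ∎

By Proposition 1(2), three times this factor suffices against methods that may err with probability $1/3$. Moreover, the factor is polynomial in $p$ and $\log M$. So whenever some weighted sum method needs only polynomially many calls on a class of instances, Algorithm 1 does too, even if $p$ is unbounded on the class.

**Proposition 4.** *For every real $K\ge2$, the expected number of weighted sum problems solved by Algorithm 2 is at most*
$$3(K+1)N+12\cdot2^p\,p\,\rho\,\big(1+p\log_K(M+1)\big). \tag{4}$$
*It is also at most $6N(1+2^p\rho)$, independently of $M$.*

*Proof.* Given the past, an iteration solves at most three problems in expectation. If $I$ is the number of iterations, the expected total is at most $1+3\,\mathbb E[I]$.

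Put $r=2^{p+1}\rho$. In a given iteration, let $\ell$ be the number of members of $\mathcal C$ that are not valid. The iteration has *type 1* if $\ell\ge|\mathcal C|/K$, and *type 2* otherwise. The type is determined before the random choices of the iteration.

*Type 1.* A sweep with $\ell>0$ finds a new point, since otherwise it would confirm every member. A random member produces a new point with probability at least $1/K$. The expected number of type 1 iterations is therefore at most $K(N-1)$.

*Type 2.* More than half of the members are valid, so Lemma 3 gives
$$|\mathcal C|<r,\qquad \ell<r/K. \tag{5}$$
Such an iteration performs a sweep with probability at least $1/r$. If $\rho=0$, type 2 does not occur and both bounds follow. Assume from now on that $\rho\ge1$.

Let $g$ be the maximum of $|U\cap h^-|$ over all inequalities $h$ that hold on $P_S$. This number never increases, and $1\le g\le|B|$ while $U\ne\emptyset$. Let *epoch $j$* consist of the iterations that start with $K^j\le g<K^{j+1}$. There are at most
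$$J=1+p\log_K(M+1)$$
epochs.

In an epoch, count the type 2 iterations up to and including the first one that performs a sweep, or all of them if none does. The expected count is at most $r$.

Suppose that such a sweep takes place in epoch $j$. It confirms all valid members of $\mathcal C$, so the other $\ell$ members cover the remaining undecided points. By (5), afterwards
$$|U|\le \ell K^{j+1}<rK^j .$$
Consider any later iteration of this epoch other than its last one. At step (c) we have $g\ge K^j$, because this still holds when the next iteration starts. By Lemma 2, step (c) either finds a new point or removes at least $K^j/p$ points from $U$. The second alternative occurs at most $pr$ times in the epoch. The first occurs at most $N-1$ times in the whole run.

Adding these counts and using $r+1\le pr$, we obtain
$$\mathbb E[I]\le(K+1)(N-1)+J(r+pr+1)\le(K+1)(N-1)+2prJ .$$
This gives (4).

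Finally, every sweep finds a new point or empties $U$, so there are at most $N$ sweeps. The expected number of type 2 iterations is thus at most $rN$. Taking $K=2$ gives $\mathbb E[I]\le2(N-1)+rN$, and the second bound follows. ∎

Algorithm 2 does not depend on $K$. For fixed $p$, Proposition 1 therefore gives the following guarantees simultaneously, in expectation, against every exact weighted sum method.

- The ratio is $O(\log M/\log\log M)$ for $M\ge16$. Take $K=\sqrt{\log_2M}$.
- The ratio is $O(1)$ if $N\ge\rho\log_2(M+1)$. Take $K=2$.
- The ratio is $O(1/\varepsilon)$ if $\rho\ge NM^{\varepsilon}$ with $0<\varepsilon\le1$. Take $K=2M^\varepsilon$.

For the running time we use the theorem of Barvinok (1994): in fixed dimension, the integer points of a rational polytope given by inequalities can be counted in polynomial time.

**Proposition 5.** *If $p$ is fixed and the weighted sum problems can be solved in polynomial time, then both algorithms run in incremental polynomial time.*

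*Proof.* Let $k=|S|$. Every facet of $P_S$ is determined by $p$ of the $k$ points and $p$ unit directions. So there are at most $(k+p)^p$ facets, and they can be listed in time polynomial in $k$ and $\log(M+1)$. The confirmed facets are among them.

The score of a facet $\lambda^Ty\ge\beta$ is the number of integer points in
$$\{y\in[0,M]^p\cap Q:\lambda^Ty\le\beta-1\}.$$
Barvinok's algorithm computes it in polynomial time. The set $U$ is empty exactly when all scores vanish. A family covers $U$ exactly when all scores vanish after its members are temporarily added to the description of $Q$. A minimal cover can thus be found by deleting facets one at a time.

Every iteration explores at least one facet. At most $(k+p)^p$ confirmations occur before the next output or termination. ∎

### 5.4 The mixed integer case

Now allow continuous variables, and suppose that the first $d$ objectives are integer-valued, where $0\le d\le p$. Then $Y\subseteq\Lambda:=\mathbb Z^d\times\mathbb R^{p-d}$. We assume that $Y_{SN1}\subseteq[0,M]^p$, and define $\rho$ with $\Lambda\cap[0,M]^p$ in place of $B$.

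Let $\operatorname{den}(y)$ be the least common denominator of a rational vector $y$, and let $D$ be its maximum over $Y_{SN1}$. As for $M$, the encoding length of $D$ is polynomial in the input. The algorithm need not know $D$. As in Przybylski et al. (2019), we now assume a lexicographic solver: a facet is explored by minimizing $(\lambda^Ty,y_1,\dots,y_p)$, which returns a vertex of $P$.

Proposition 1(1) carries over to methods that are correct on all outcome sets in $\Lambda$ with rational extreme points in $[0,M]^p$. An uncovered point $q\notin P$ can be made rational by increasing its irrational coordinates slightly, and it remains uncovered and outside $P$.

If these methods may also pose lexicographic problems, the lower bound becomes $\max\{N,\rho/(p+1)\}$. Indeed, for a lexicographic answer $v$, the inequalities
$$\Big(\lambda+\sum_{j=1}^k\varepsilon^je_j\Big)^T(y-v)\ge0,\qquad k=0,\dots,p,$$
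are valid for small $\varepsilon>0$ and cover every point that would change the answer.

We modify Algorithm 1 as follows. Maintain an integer $R$, initially $pM$. Whenever a point $y$ enters $S$, square $R$ until $R\ge pM\operatorname{den}(y)$. In Definition 3, replace $B$ by the grid
$$B_R=\{y\in\Lambda\cap[0,M]^p:\ Ey\in\mathbb Z^p\},\qquad E=R^{(p+1)^2}.$$

**Proposition 6.** *The modified algorithm outputs all nondominated extreme points and solves at most*
$$N+\min\{F,\ O(p^4\rho\log(pMD))\}$$
*lexicographic problems. If $p$ is fixed and these problems are polynomially solvable, it runs in incremental polynomial time.*

*Proof.* We first show that $S\ne Y_{SN1}$ implies $U\ne\emptyset$. In homogeneous coordinates, the points of $S$ and the unit directions are represented by integer vectors with entries at most $R/p$. By Cramer's rule, all facets of $P_S$, including the confirmed ones, have integer coefficients of absolute value at most $p!(R/p)^p\le R^p$.

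A missing vertex $v$ lies in $Q$ and violates some facet $\lambda^Ty\ge\beta$ of $P_S$. Minimize $\lambda^Ty$ over the points of $[0,M]^p\cap Q$ whose first $d$ coordinates agree with those of $v$. An optimal vertex has a common denominator of at most $p!R^{p^2}\le R^{p^2+p}$. It therefore violates the facet by at least $R^{-p^2-p}$.

Round its last $p-d$ coordinates up to multiples of $1/E$. The result lies in $B_R$. It also lies in $Q$, whose inequalities have nonnegative coefficients. The value $\lambda^Ty$ increases by less than $pR^p/E\le R^{-p^2-p}$, so the rounded point still violates the facet and belongs to $U$. Correctness and the bound $N+F$ now follow as in Proposition 2.

If $\rho=0$, no facet of positive score is valid, and there are no confirmations. Otherwise, while $R$ is constant, the proof of (3) applies with $B_R$ and $\rho$ in place of $B$ and $\rho^*$. Since $|B_R|\le(ER)^p$, it bounds the number of confirmations in this period by
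$$1+p\rho\ln|B_R|=O(p^4\rho\log R).$$
Each change of $R$ at least doubles $\log R$, and the last value is at most $(pMD)^2$. Summing gives the stated bound.

After the continuous coordinates are scaled by $E$, scores are again numbers of integer points in polytopes. The proof of Proposition 5 then applies. ∎

## 6 Comparison on explicit instances

By the upper bound theorem (McMullen, 1970), a polyhedron $\operatorname{conv}V+\mathbb R^d_+$ has $O(|V|^{\lfloor d/2\rfloor})$ facets for fixed $d\ge2$. For $p\le3$ the plain scheme is therefore already optimal up to a constant factor. For $p\ge4$, the gap between $F$ and $N+\rho$ can be as large as this theorem permits.

**Proposition 7.** *Let $p=2m\ge4$ and $k\ge2$. There is an instance with $N=m(k+1)$, $M<N^2$ and $\rho\le N$ for which $P$ has at least $k^m$ nondominated facets. On this instance, Algorithm 1 solves at most $N+1+2p^2N\ln N$ problems.*

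*Proof.* Write points as $(a,u,w)\in\mathbb R^m\times\mathbb R^{m-1}\times\mathbb R$. Put $\kappa=k^2+1$ and $M=m\kappa$. Let $Y$ consist of the points
$$y^{i,s}=\big(s\,e_i,\ e_i,\ (k-s)^2+(i-1)\kappa\big),\qquad 1\le i\le m,\quad 0\le s\le k,$$
where $e_m$ is read as $0$ in the second block.

Let $\alpha_t=2(k-t)-1$ for $0\le t<k$, let $\alpha_k=0$, and put $\gamma_t=\alpha_tt+(k-t)^2$. For $t<k$ and integer $s$,
$$\alpha_ts+(k-s)^2-\gamma_t=(s-t)(s-t-1)\ge0. \tag{6}$$
Taking $s=0$, and noting that $\gamma_k=0$, we see that $0\le\gamma_t\le k^2$ for all $t$. The planar polyhedron
$$\Gamma=\operatorname{conv}\{(s,(k-s)^2):s=0,\dots,k\}+\mathbb R^2_+$$
consists of the points $(\xi,\eta)$ with $\xi\ge0$ and $\alpha_t\xi+\eta\ge\gamma_t$ for $t=0,\dots,k$.

*Facets.* Choose $t_1,\dots,t_m\in\{0,\dots,k-1\}$, and put $\delta_i=\gamma_{t_i}+(i-1)\kappa$. The inequality
$$\sum_{i=1}^m\alpha_{t_i}a_i+\sum_{i=1}^{m-1}(\delta_m-\delta_i)u_i+w\ge\delta_m$$
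has strictly positive coefficients. By (6), its slack at $y^{i,s}$ is $(s-t_i)(s-t_i-1)$. It is thus valid, and among the points of $Y$ it is tight exactly at the $2m$ points $y^{i,t_i}$ and $y^{i,t_i+1}$.

These points are affinely independent. In an affine dependence, the block $u$ and the zero sum of the coefficients force the two coefficients belonging to each $i$ to add up to zero. The coordinate $a_i$ then forces both to vanish.

We obtain $k^m$ distinct nondominated facets, all simplices. Every point of $Y$ is a vertex of one of them, so $N=m(k+1)$.

*A small cover.* For $1\le i\le m$ and $0\le t\le k$, consider
$$\alpha_ta_i+M\sum_{j<i}u_j+w\ge\gamma_t+(i-1)\kappa. \tag{7}$$
The right-hand side is less than $i\kappa\le M$. The point $y^{j,s}$ satisfies (7) for $j<i$ because $u_j=1$, for $j=i$ by the description of $\Gamma$, and for $j>i$ because $w\ge i\kappa$. So (7) is valid.

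Let $(a,u,w)\in B$ satisfy all these inequalities. Let $i$ be the least index with $u_i\ge1$, or $i=m$ if $u=0$. Then $(a_i,\,w-(i-1)\kappa)\in\Gamma$. Hence $(a,u,w)$ is componentwise at least a convex combination of $y^{i,0},\dots,y^{i,k}$, and it belongs to $P$.

This proves $\rho\le m(k+1)=N$. Since $M+1\le N^2$, Proposition 3 gives the last claim. ∎

A method that confirms every nondominated facet solves at least $k^m$ problems on these instances. This includes the method of Bökler and Mutzel and the version of Przybylski et al. (2019) without dummy points. It also includes the version with dummy points when these are placed sufficiently far away.

| Instances | Confirming all nondominated facets | Algorithm 1 |
|---|---|---|
| $p$ fixed and even, $k\to\infty$ | $\Omega(N^{p/2})$ | $O(N\log N)$ |
| $k=2$, $p\to\infty$ | at least $2^{p/2}$ | $O(p^3\log p)$ |

For odd $p\ge5$, appending a zero objective gives $\rho\le N$ and $F=\Omega(N^{\lfloor p/2\rfloor})$.

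The saving extends to every instance in which some objectives only record a yes or no decision.

**Proposition 8.** *Fix $p\ge d\ge2$, and suppose that the last $p-d$ objectives of* (MOIP) *take values in $\{0,1\}$. Then Algorithm 1 solves $O(N^{\lfloor d/2\rfloor}\log(M+1))$ problems.*

*Proof.* Let $y'$ denote the first $d$ coordinates of $y$. For each $Z\subseteq\{d+1,\dots,p\}$, let $V_Z$ be the set of nondominated extreme points that vanish on $Z$.

If $V_Z=\emptyset$, take the valid inequality $\sum_{j\in Z}y_j\ge1$. Otherwise, for every facet $\lambda^Ty'\ge\beta$ of $\operatorname{conv}\{v':v\in V_Z\}+\mathbb R^d_+$, take
$$\lambda^Ty'+\beta\sum_{j\in Z}y_j\ge\beta .$$
This inequality is valid because $\lambda\ge0$, $\beta\ge0$, and every extreme point outside $V_Z$ has a coordinate equal to $1$ in $Z$.

Let $y\in B$ satisfy all these inequalities, and let $Z=\{j>d:y_j=0\}$. Then $V_Z\ne\emptyset$, and $y$ is componentwise at least a convex combination of $V_Z$. Thus $y\in P$. The upper bound theorem gives $\rho=O(N^{\lfloor d/2\rfloor})$, and Proposition 3 applies. ∎

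The instances of Proposition 7 belong to this class with $d=m+1$ and $p=2d-2$. On this class, up to the factor $\log(M+1)$, the worst-case exponent of $N$ falls from $d-1$ to at most $\lfloor d/2\rfloor$.

## 7 Conclusion

Dichotomic search can be completed without confirming every facet. Selecting the facet that cuts off the most undecided integer points brings the number of weighted sum problems within a factor $O(p^2\log(M+1))$ of the minimum, on every instance and for any number of objectives. Exactness is preserved, as is incremental polynomial time for fixed $p$.

The improvement concerns solver calls. Counting lattice points adds work between the calls, so the method is aimed at programmes whose weighted sum problems are expensive. We have not tested it numerically. It remains open whether, for fixed $p\ge4$, some algorithm solves $O(N+\rho)$ problems on all instances.
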